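\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathbf{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A Direct Proof of the P\'olya Type Criterion\\ for Bivariate Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the criterion of Moreva and Schlather for the positive definiteness of an isotropic matrix-valued function in $\R$ and $\R^3$. The proof consists of an integral over a half-space and a finite telescoping sum, and it treats both dimensions and any number of components at once. It needs no scale mixture, no previously known covariance model, no Fourier transform and no integration by parts. The original argument tacitly assumes that the function vanishes at infinity. We show that the conclusion holds exactly when the limit at infinity is positive semidefinite. The correlation bounds for the bivariate powered exponential and generalized Cauchy models follow by differentiation.
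\end{abstract}

\noindent{\it Keywords:} cross-covariance function; multivariate geostatistics; P\'olya criterion; positive definite kernel.

\section{Introduction}\label{sec:intro}

The joint prediction of several spatial variables, such as the concentrations of two metals in the soil, requires a model for their covariances and cross-covariances. A plausible model is easy to write down, but its validity can be hard to check when the spectral densities have no closed form. Criteria of P\'olya type replace this check by inequalities between derivatives.

Let $\C$ be a continuous function on $[0,\infty)$ with values in the real symmetric $m\times m$ matrices. We call $\C$ positive definite in $\R^n$ if
\begin{equation}\label{eq:pd}
\sum_{k,l=1}^p a_k^T\,\C(\|x_k-x_l\|)\,a_l\ge 0
\end{equation}
for all $p\in\N$, $x_1,\dots,x_p\in\R^n$ and $a_1,\dots,a_p\in\R^m$. Such a function is the covariance function of a stationary and isotropic Gaussian field with $m$ components. We write $A\succeq B$ if $A-B$ is positive semidefinite. Limits, derivatives and integrals of matrices are taken entrywise. The case of main interest is
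\begin{equation}\label{eq:class}
\C(r)=\begin{bmatrix}
\sigma_1^2\psi_{11}(r) & \rho\sigma_1\sigma_2\psi_{12}(r)\\
\rho\sigma_1\sigma_2\psi_{12}(r) & \sigma_2^2\psi_{22}(r)
\end{bmatrix},
\end{equation}
with $\sigma_1,\sigma_2>0$, $|\rho|\le1$ and continuous correlation functions $\psi_{ij}$ from a common parametric family. The bivariate Mat\'ern model of \citet{gks} has this form; \citet{genton} survey other constructions.

For $m=1$, the criterion of \citet{polya} states that a convex function $\psi$ vanishing at infinity is positive definite in $\R$. Its analogue in $\R^3$ asks that $\psi''(r)/r$ be nonincreasing. \citet{gneiting} and \citet{hainzl} treat all dimensions by writing $\psi$ as a scale mixture of self-convolutions of balls; see also \citet{hammersley}. \citet{ms} extend the criteria in $\R$ and $\R^3$ to the class \eqref{eq:class}. They start from the positive definiteness of the triangular and spherical models, apply a mixture theorem of \citet{porcu}, and identify the mixture with $\C$ by integration by parts. In $\R^3$, where the calculation is left to the reader, the mixing density involves the third derivative. One can also reduce the problem to the scalar functions $v^T\C v$ by means of the spectral representation, but the same calculation is then contained in the scalar criterion.

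We verify \eqref{eq:pd} directly, by writing $\C(\|x-y\|)$ as the integral of a decreasing matrix function of the larger of two distances. The ingredients have scalar precedents. \citet{berman} obtains stationary covariances by integrating the translates of a nonstationary one, and a short proof of P\'olya's criterion on the line through a minimum kernel is due to \citet{sasvari}. For $m=1$, our identity \eqref{eq:identity} is, up to scaling, the formula for the tail correlation function of a moving maxima process in \citet[Tables 1 and 2]{strokorb}, who derive it from the inversion formulae of \citet{gneiting}. Splitting such integrals along a bisecting hyperplane is also familiar in spatial extremes, see for example \citet{dehaan}. Our contribution is to reverse the order of the argument. The identity can be proved first, in a few lines, and a telescoping sum then yields the matrix criterion without any of the mixture theory.

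Section~\ref{sec:criterion} states the criterion and applies it to two models. The proofs are in the appendices.

\section{Bivariate criterion of P\'olya type}\label{sec:criterion}

The following result is Theorem 1 of \citet{ms}, stated for any $m$ and with the role of the limit at infinity made explicit. A derivative that exists piecewise is allowed to be undefined on a countable set.

\begin{theorem}\label{thm:main}
Let $\C$ be a continuous function on $[0,\infty)$ with values in the real symmetric $m\times m$ matrices. Assume one of the following.
\begin{itemize}
\item[a)] $n=1$; on $(0,\infty)$, $\C'$ exists and is continuous, $\C''$ exists piecewise, and
\begin{enumerate}[label=(\roman*)]
\item $r\C'(r)\to0$ as $r\to0$ and as $r\to\infty$,
\item $\C'$ is integrable on $(0,\infty)$,
\item $\C''(r)\succeq0$ for almost all $r>0$.
\end{enumerate}
\item[b)] $n=3$; on $(0,\infty)$, $\C''$ exists and is continuous, $\C'''$ exists piecewise, and
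\begin{enumerate}[label=(\roman*)]
\item $r\C'(r)\to0$ and $r^2\C''(r)\to0$ as $r\to0$ and as $r\to\infty$,
\item $\C'(r)$ and $r\C''(r)$ are integrable on $(0,\infty)$,
\item $\C''(r)-r\C'''(r)\succeq0$ for almost all $r>0$.
\end{enumerate}
\end{itemize}
Then $\C(\infty)=\lim_{r\to\infty}\C(r)$ exists and $\C-\C(\infty)$ is positive definite in $\R^n$. The function $\C$ itself is positive definite in $\R^n$ if and only if $\C(\infty)\succeq0$. In particular, it is positive definite if it vanishes at infinity.
\end{theorem}

Theorem~\ref{thm:main} and the two corollaries below are proved in Appendix~\ref{app:proof}.

\begin{remark}\label{rem:statement}
The statement printed in the arXiv version of \citet{ms} needs two corrections, both of which agree with the proof given there. It omits the condition $\psi_{ij}(\infty)=0$, which that proof uses in the step $-\int_r^\infty\psi_{ij}'(u)\,du=\psi_{ij}(r)$. It also has the misprint $\psi_{11}$ for $\psi_{22}$ in the lower right entry of the matrix in b)(iii).

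A condition at infinity cannot be avoided. In the family $\theta+(1-\theta)e^{-sr}$, take $\psi_{11}(r)=\psi_{22}(r)=e^{-r}$ and $\psi_{12}(r)=(1+e^{-r})/2$, and let $\sigma_1=\sigma_2=\rho=1$. Then (i)--(iii) hold in both parts. However, for $v=(1,-1)^T$ the function $v^T\C(r)v=e^{-r}-1$ vanishes only at the origin, so it is not a covariance function.
\end{remark}

\begin{remark}\label{rem:det}
Put $L_1\psi=\psi''$ and $L_3\psi=\psi''-r\psi'''$. For the class \eqref{eq:class}, the determinant test shows that (iii) holds if $L_n\psi_{11}\ge0$, $L_n\psi_{22}\ge0$ and
\begin{equation}\label{eq:rho}
\rho^2\le\inf_r\frac{L_n\psi_{11}(r)\,L_n\psi_{22}(r)}{(L_n\psi_{12}(r))^2}.
\end{equation}
Here $r$ ranges over the positive numbers at which the quotient is defined.
\end{remark}

\subsection{Powered exponential model}

Let $\psi(r\mid\alpha,s)=e^{-y}$, where $y=(sr)^\alpha$, $s>0$ and $\alpha\in(0,2]$. Differentiation gives
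\begin{equation}\label{eq:exp}
\begin{aligned}
L_1\psi(r)&=\alpha r^{-2}ye^{-y}\,\bigl[\alpha y+1-\alpha\bigr],\\
L_3\psi(r)&=\alpha r^{-2}ye^{-y}\,\bigl[\alpha^2y^2+\alpha(4-3\alpha)y+(1-\alpha)(3-\alpha)\bigr].
\end{aligned}
\end{equation}
With these expressions, \eqref{eq:rho} is the correlation bound in Theorem 2 of \citet{ms}.

\begin{corollary}\label{cor:exp}
Let $n\in\{1,3\}$ and $\psi_{ij}=\psi(\cdot\mid\alpha_{ij},s_{ij})$ with $\alpha_{11},\alpha_{22}\in(0,1]$ and $\alpha_{12}\in(0,2]$. If \eqref{eq:rho} holds, then \eqref{eq:class} is positive definite in $\R^n$.
\end{corollary}

\subsection{Generalized Cauchy model}

Let $\psi(r\mid\alpha,\beta,s)=(1+y)^{-\beta/\alpha}$ with $y$ as above and $\beta>0$. Now
\begin{equation}\label{eq:cauchy}
\begin{aligned}
L_1\psi(r)&=\frac{\beta r^{-2}y}{(1+y)^{\beta/\alpha+2}}\,\bigl[(\beta+1)y+1-\alpha\bigr],\\
L_3\psi(r)&=\frac{\beta r^{-2}y}{(1+y)^{\beta/\alpha+3}}\,\bigl[(\beta+1)(\beta+3)y^2+\gamma y+(1-\alpha)(3-\alpha)\bigr],
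\end{aligned}
\end{equation}
where $\gamma=\beta(4-3\alpha)+6-4\alpha-\alpha^2$. In this case \eqref{eq:rho} is the correlation bound in Theorem 3 of \citet{ms}.

\begin{corollary}\label{cor:cauchy}
Let $n\in\{1,3\}$ and $\psi_{ij}=\psi(\cdot\mid\alpha_{ij},\beta_{ij},s_{ij})$ with $\alpha_{11},\alpha_{22}\in(0,1]$ and $\alpha_{12}\in(0,2]$. If \eqref{eq:rho} holds, then \eqref{eq:class} is positive definite in $\R^n$.
\end{corollary}

\appendix

\section{Proof of positive definiteness}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $r>0$ define
\[
\G(r)=-\C'(r)\quad\text{if } n=1,\qquad\qquad
\G(r)=\frac{\C''(r)}{2\pi r}\quad\text{if } n=3.
\]
Then $-\G'$ equals $\C''$ or $(\C''-r\C''')/(2\pi r^2)$, respectively. For every $v\in\R^m$, the function $v^T\G v$ is therefore nonincreasing by (iii) (see Appendix~\ref{app:null} for the exceptional points), and it tends to zero at infinity by (i). Thus
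\begin{equation}\label{eq:mono}
\G(s)\succeq\G(t)\succeq0,\qquad 0<s\le t.
\end{equation}
By (ii), the limit $\C(\infty)$ exists and $\G(\|z\|)$ is integrable over $\R^n$.

\medskip\noindent\emph{The half-space integral.}
For $n=3$, polar coordinates show that the integral of $\G(\|z\|)$ over the plane $z_1=t>0$ is
\[
2\pi\int_0^\infty\G\bigl(\sqrt{t^2+w^2}\bigr)\,w\,dw=2\pi\int_t^\infty \G(u)\,u\,du=\int_t^\infty\C''(u)\,du=-\C'(t).
\]
For $n=1$ we have $\G(t)=-\C'(t)$ by definition. In both cases, integration over $t>r$ gives
\begin{equation}\label{eq:half}
\int_{z_1>r}\G(\|z\|)\,dz=\C(r)-\C(\infty),\qquad r\ge0.
\end{equation}
It follows that, for all $x,y\in\R^n$,
\begin{equation}\label{eq:identity}
\C(\|x-y\|)-\C(\infty)=\frac12\int_{\R^n}\G\bigl(\max\{\|z-2x\|,\|z-2y\|\}\bigr)\,dz.
\end{equation}
Indeed, cut $\R^n$ along the perpendicular bisector of $2x$ and $2y$, or along any hyperplane through $2x$ if $x=y$. On each half-space the maximum is the distance to the point on the other side, and that point lies at distance $r=\|x-y\|$ from the half-space. So each half contributes the integral \eqref{eq:half}.

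\medskip\noindent\emph{The telescoping sum.}
Take $x_1,\dots,x_p\in\R^n$ and $a_1,\dots,a_p\in\R^m$. Fix $z\notin\{2x_1,\dots,2x_p\}$, put $t_k=\|z-2x_k\|$, and number the pairs $(x_k,a_k)$ so that $t_1\le\dots\le t_p$. Let $G_j=\G(t_j)$, $G_{p+1}=0$ and $b_j=a_1+\dots+a_j$. Since $\G(\max\{t_k,t_l\})$ is the sum of $G_j-G_{j+1}$ over $\max\{k,l\}\le j\le p$, we obtain from \eqref{eq:mono}
\[
\sum_{k,l=1}^p a_k^T\,\G(\max\{t_k,t_l\})\,a_l=\sum_{j=1}^p b_j^T(G_j-G_{j+1})\,b_j\ge0.
\]
The left-hand side does not depend on the numbering. Integrating it over $z$ and using \eqref{eq:identity} shows that $\C-\C(\infty)$ is positive definite.

\medskip\noindent\emph{A nonzero limit.}
Adding $\C(\infty)$ adds $b_p^T\C(\infty)b_p$ to the quadratic form, so $\C$ is positive definite if $\C(\infty)\succeq0$. Conversely, take all $a_k=a$ in \eqref{eq:pd} and let the mutual distances of the points tend to infinity. This gives $a^T\C(0)a+(p-1)\,a^T\C(\infty)a\ge0$ for every $p$, and hence $\C(\infty)\succeq0$.
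\end{proof}

The highest derivative of $\C$ enters only through its sign and is never integrated. The limits at the origin in (i) are not used.

\begin{proof}[Proof of Corollaries~\ref{cor:exp} and~\ref{cor:cauchy}]
In both families $\psi$ is smooth on $(0,\infty)$ and vanishes at infinity. The functions $r\psi'(r)$ and $r^2\psi''(r)$ are $O(r^\alpha)$ as $r\to0$ and $O(r^{-\delta})$ as $r\to\infty$ for some $\delta>0$. This gives (i) and (ii). For $\alpha\le1$, the polynomials in square brackets in \eqref{eq:exp} and \eqref{eq:cauchy} have nonnegative coefficients. Hence (iii) holds by Remark~\ref{rem:det}, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Derivatives with exceptional points}\label{app:null}

If the highest derivative in Theorem~\ref{thm:main} is piecewise continuous, the monotonicity of $v^T\G v$ follows from the mean value theorem. If it is only assumed to exist piecewise, apply the following classical fact to $f=-v^T\G v$. It is a form of the Goldowsky--Tonelli theorem \citep{saks}. At this level of generality, the integration by parts in the mixture proof requires a fact of the same kind. We include the standard argument for completeness.

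\begin{lemma}
Let $f$ be continuous on $(0,\infty)$ and differentiable outside a countable set $E$, with $f'\ge0$ almost everywhere. Then $f$ is nondecreasing.
\end{lemma}

\begin{proof}
For $j\ge1$, choose an open set $U_j$ of Lebesgue measure $|U_j|\le2^{-j}$ that contains the null set $N=\{t\notin E: f'(t)<0\}$. The function $h(t)=t+\sum_j|U_j\cap(0,t)|$ is continuous. Its difference quotients are at least one, and they tend to infinity at each point of $N$. Thus, for $\varepsilon>0$, the function $F=f+\varepsilon h$ exceeds $F(t)$ immediately to the right of any $t\notin E$.

Suppose that $F(a)>F(b)$ for some $a<b$. Choose $c\in(F(b),F(a))\setminus F(E)$, and let $t$ be the last point of $[a,b]$ with $F(t)=c$. Then $t\notin E$, $t<b$ and $F<c$ on $(t,b]$, a contradiction. So $F$ is nondecreasing, and we let $\varepsilon\to0$.
\end{proof}

\end{document}
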